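# A Characterisation of Rational Merging in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

---

We study the merging of propositional logic programs, viewed through their SE models over a fixed finite alphabet. We ask when the integrity-constraint (IC) postulates for merging can all be met, and what the operators that meet them look like.

We first settle existence for every class of programs that contains facts and their denials and is closed under union and substitution. Such a class has an IC merging operator exactly if it can express the choice rule $p;{\sim}p\leftarrow$ or cannot express the constraint $\leftarrow{\sim}p$. In particular, there is no such operator for normal programs or for disjunctive programs.

Our main result concerns those classes that also contain all constraints. We add one postulate: two sets of facts and denials that contradict each other on every atom they mention cancel out. An operator satisfies this and the IC postulates if and only if it selects classical models by minimising a sum of weighted Hamming distances, with weights in an ordered abelian group, and selects the first components of SE models source by source. No distance, aggregation function, symmetry, or continuity is assumed. The same proof characterises weighted Hamming merging in propositional logic.

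We also show that, in these classes and with at least two atoms, every majority IC operator minimises a sum of real pseudo-distances. Last, we give a distance between SE models that satisfies all IC postulates on generalised programs, and an exponential lower bound on the size of merged programs for every operator covered by the main result.

---

## 1. INTRODUCTION

In *answer set programming* (ASP) [Gelfond and Lifschitz 1988], a body of knowledge is a logic program. Programs obtained from different sources may conflict, and one would then like a single program that reconciles them without favouring any source. In propositional logic, the standard account of this task is given by the *IC postulates* of Konieczny and Pino Pérez [2002].

Delgrande et al. [2009; 2013] brought this account to ASP by means of *SE models* [Turner 2003], which give programs a monotonic semantics. They defined revision and merging operators from distances between SE models. Three questions remain after their treatment of merging. First, their list of satisfied postulates omits two of the IC postulates, and their operators lead out of the class of normal programs. It is not clear whether other operators could do better. Second, their distances are chosen by analogy with propositional logic, and they point out that no one notion of closeness stands out. Third, their results are given as sets of SE models, and the programs built from these sets can be exponentially large.

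In this paper, we address these questions for all operators at once, by deriving the answers from the postulates.

For the first question, we obtain a dichotomy over classes of programs that contain facts and denials and are closed under union and substitution. Horn, positive, and generalised programs can be merged in accordance with all IC postulates. Normal and disjunctive programs cannot. This separates merging from revision, whose postulates can be met in each of these classes.

The second question leads to our main result. Delgrande et al. [2009] distinguish their two merging operators by an example in which one source asserts $p$ and $q$, and the other denies both. Their basic merging operator excludes no classical model in this case. We turn this behaviour into a postulate, called *opposition*. It speaks only about two sources, consisting of facts and denials, in the absence of global constraints. Yet together with the IC postulates, in any class as above that contains all constraints, it determines the classical models of *every* merging up to a choice of one weight per atom. It forces distances to be weighted Hamming distances, the distance to a program to be the distance to its nearest model, and the distances to different sources to be added.

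The third question is then answered for all such operators: without new atoms, an exponential increase in size cannot be avoided.

The next section gives background and reviews earlier work. Section 3 treats the existence of merging operators, and Section 4 their characterisation. We close with a discussion. All proofs are given in an appendix.

## 2. BACKGROUND AND FORMAL PRELIMINARIES

### 2.1 Answer Set Programming

2.1.1 *Syntax and Semantics.* We fix a finite nonempty alphabet $\mathcal A$ and write $\Omega=2^{\mathcal A}$ for the set of interpretations. A (*generalised*) *logic program* (GLP) is a finite set of rules

$$A^+;{\sim}A^-\leftarrow B^+,{\sim}B^-,$$

where $A^+,A^-,B^+,B^-\subseteq\mathcal A$. A rule is *disjunctive* if $A^-=\emptyset$, *normal* if moreover $|A^+|\le1$, and a *constraint* if its head is empty. It is *positive* if $A^-=B^-=\emptyset$, and *Horn* if it is positive and normal. These names extend to programs.

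Read classically, each rule is a clause, and $Mod(P)$ is the set of classical models of $P$. The *reduct* $P^Y$ consists of $A^+\leftarrow B^+$ for those rules of $P$ with $A^-\subseteq Y$ and $B^-\cap Y=\emptyset$.

2.1.2 *SE Models.* A pair $(X,Y)$ with $X\subseteq Y$ is an *SE model* of $P$ if $Y\models P$ and $X\models P^Y$. The set of these pairs is $SE(P)$. We write $P\models_sQ$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_sQ$ (*strong equivalence*) for equality. A program is *satisfiable* if it has an SE model or, equivalently, a classical model. We use the following facts [Turner 2003; Eiter et al. 2005; Cabalar and Ferraris 2007].

- $SE(P\cup Q)=SE(P)\cap SE(Q)$, and $Y\in Mod(P)$ iff $(Y,Y)\in SE(P)$.
- $Y$ is an answer set of $P$ iff $(Y,Y)$ is the only SE model of $P$ with second component $Y$.
- A set of pairs $(X,Y)$ with $X\subseteq Y$ is the set of SE models of a GLP iff it is *well-defined*, that is, it contains $(Y,Y)$ whenever it contains $(X,Y)$.

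Some particular programs will be needed. A *unit* is a fact $p\leftarrow$ or a *denial* $\leftarrow p$. These two units are *opposite*, and $\bar\ell$ is the opposite of $\ell$. A *term* is a set $T$ of units on distinct atoms, and $\overline T=\{\bar\ell\mid\ell\in T\}$. The term whose only SE model is $(Y,Y)$ is denoted $[Y]$. For $K\subseteq\Omega$, let

$$C_K=\{\ \leftarrow Y,{\sim}(\mathcal A\setminus Y)\mid Y\notin K\},$$

so that $SE(C_K)=\{(X,Y)\mid X\subseteq Y\in K\}$. A *choice rule* is a rule $p;{\sim}p\leftarrow$. Its SE models are the pairs with $p\notin Y\setminus X$. Symmetric difference is written $\ominus$.

### 2.2 Belief Merging

A *profile* $\Psi$ is a nonempty finite multiset of satisfiable programs, called its *sources*. We write $+$ for multiset union, $k\Psi$ for $k$ copies of $\Psi$, and $\bigcup\Psi$ for the union of the sources. A *merging operator on a class $\mathcal C$* maps a program $P_0\in\mathcal C$ (the global constraints) and a profile $\Psi$ over $\mathcal C$ to a program $\Delta(P_0,\Psi)\in\mathcal C$. Operators with strongly equivalent values are identified.

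DEFINITION 1. *$\Delta$ is an* IC operator *if it satisfies the following postulates.*

(IC0). $\Delta(P_0,\Psi)\models_sP_0$.

(IC1). If $P_0$ is satisfiable, then so is $\Delta(P_0,\Psi)$.

(IC2). If $P_0\cup\bigcup\Psi$ is satisfiable, then $\Delta(P_0,\Psi)\equiv_sP_0\cup\bigcup\Psi$.

(IC3). Replacing $P_0$ or a source by a strongly equivalent program gives a strongly equivalent result.

(IC4). If $P_1\models_sP_0$ and $P_2\models_sP_0$, then $\Delta(P_0,P_1+P_2)\cup P_1$ is satisfiable iff $\Delta(P_0,P_1+P_2)\cup P_2$ is.

(IC5). $\Delta(P_0,\Psi)\cup\Delta(P_0,\Phi)\models_s\Delta(P_0,\Psi+\Phi)$.

(IC6). If the left side of (IC5) is satisfiable, then the converse entailment holds.

(IC7). $\Delta(P_0,\Psi)\cup Q\models_s\Delta(P_0\cup Q,\Psi)$.

(IC8). If the left side of (IC7) is satisfiable, then the converse entailment holds.

These are the postulates of Konieczny and Pino Pérez [2002], read over SE models as in Delgrande et al. [2009]. The former authors also consider the *majority* postulate:

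(Maj). For all $P_0,\Psi,\Phi$ there is a $k\ge1$ with $\Delta(P_0,\Psi+k\Phi)\models_s\Delta(P_0,\Phi)$.

We call an input $(P_0,\Psi)$ a *conflict* if $P_0\cup\bigcup\Psi$ is unsatisfiable.

### 2.3 Previous Work

Revision under SE models is well understood. Schwind and Inoue [2016] show that every rational revision operator on GLPs consists of a propositional revision operator and an independent choice of first components. They also treat disjunctive and normal programs. Delgrande et al. [2018] give a representation theorem for revision in a broad family of logics. Slota and Leite [2014] show that updates based on SE models conflict with rule-based requirements such as support.

For merging within fragments of propositional logic, Creignou et al. [2014] adapt standard operators to Horn and Krom formulas, at the cost of some postulates. Haret et al. [2017] obtain Horn operators satisfying all IC postulates by adding up specially chosen scores. The positive half of our Theorem 1 follows this idea.

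A few specific propositional operators have been axiomatised. Konieczny et al. [2011] characterise one distance-based merging operator by an independence condition. Everaere et al. [2021] characterise the drastic operator using a cancellation property inspired by Young [1974]. Their property differs from opposition, which the drastic operator violates. Haret [2021] characterises Dalal's revision operator, using invariance under renaming and flipping atoms and a postulate that reduces arbitrary beliefs to complete ones.

The closest results are in social choice. Young and Levenglick [1978] characterise the Kemeny rule, and Nehring and Pivato [2018] the median rule in judgement aggregation, including a weighted version. There, voters hold complete opinions, and neutrality or continuity is assumed along with a majoritarian principle. Our sources may have any set of models, and our main theorem makes none of these assumptions. We borrow two devices from that literature: negative numbers of voters [Young 1974] and scores in ordered groups [Pivato 2013].

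## 3. EXISTENCE OF MERGING OPERATORS

A *substitution* is a map $\theta:\mathcal A\to\mathcal A\cup\{\top,\bot\}$. The program $P\theta$ results from applying $\theta$ to $P$ and simplifying away the constants. Writing $Y^\theta=\{a\mid\theta(a)\in Y\cup\{\top\}\}$, we have $(X,Y)\in SE(P\theta)$ iff $(X^\theta,Y^\theta)\in SE(P)$.

DEFINITION 2. *A* fragment *is a class of programs that contains all terms and is closed under union, substitution, and strong equivalence. It is* full *if it contains every constraint.*

Up to strong equivalence, each class named in Section 2.1.1 other than the constraints is a fragment. Every fragment containing the normal programs is full.

THEOREM 1. *A fragment has an IC operator iff it contains the choice rules or does not contain the constraints $\leftarrow{\sim}p$. In that case it has an IC operator satisfying* (Maj).

The obstruction involves a single atom. When $\{p\leftarrow\}$ is merged with $\{\leftarrow p\}$, fairness demands that $p$ may be true and may be false. Given that $p$ is true, however, only the first source has a say, and for that source $p$ is derived. The result must therefore be the choice rule. A disjunctive program cannot express this rule, since along with $(\emptyset,\emptyset)$ and $(\{p\},\{p\})$ it always has the SE model $(\emptyset,\{p\})$.

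Positive programs escape the obstruction. The first components of their SE models are classical models, and so they cannot express $\leftarrow{\sim}p$. Table I lists the consequences.

Table I. Existence of IC Operators.

| Fragment | Contains $\leftarrow{\sim}p$ | Contains choice rules | Has an IC operator |
|---|---|---|---|
| Horn | no | no | yes |
| positive | no | no | yes |
| normal | yes | no | no |
| disjunctive | yes | no | no |
| normal with choice rules | yes | yes | yes |
| generalised | yes | yes | yes |

## 4. CHARACTERISING MERGING OPERATORS

### 4.1 Assignments and Selections

We begin by separating the two components of an SE model. For a total preorder, two interpretations are *tied* if each is at most the other.

DEFINITION 3. *An* assignment *gives each profile $\Psi$ a total preorder $\le_\Psi$ on $\Omega$, depending on the sources only up to strong equivalence, such that:*

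(S1). For a single source $P$, the models of $P$ are tied under $\le_P$ and lie strictly below all other interpretations.

(S2). If $Y\le_\Psi Z$ and $Y\le_\Phi Z$, then $Y\le_{\Psi+\Phi}Z$. The conclusion is strict if one of the premisses is.

(S3). Under $\le_{P+P'}$, the least models of $P$ are tied with the least models of $P'$.

DEFINITION 4. *A* selection *$H$ gives each source $P$ and each $Y\in\Omega$ a set $H(P,Y)$ of subsets of $Y$, depending on $P$ only up to strong equivalence, such that $Y\in H(P,Y)$ and*

$$H(P,Y)=\{X\mid(X,Y)\in SE(P)\}\quad\text{whenever }Y\in Mod(P).$$

The next result combines the representation theorem of Konieczny and Pino Pérez [2002] with the decomposition that Schwind and Inoue [2016] give for revision. Our selections are their well-defined assignments.

THEOREM 2. *A merging operator $\Delta$ on a full fragment is an IC operator iff there are an assignment and a selection $H$ such that*

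$$SE(\Delta(P_0,\Psi))=\Big\{(X,Y)\in SE(P_0)\ \Big|\ Y\in\min(Mod(P_0),\le_\Psi),\ X\in\bigcap_{P\in\Psi}H(P,Y)\Big\}.\tag{1}$$

*Both are determined by $\Delta$.*

The set in (1) is always well-defined. Hence every assignment and every selection yield an IC operator on GLPs.

### 4.2 Opposition and the Hamming Distance

An *ordered group* is an abelian group with a translation-invariant total order. Examples are $\mathbb R$ and the lexicographically ordered $\mathbb Z^k$.

DEFINITION 5. *A* pseudo-distance *is a symmetric map $d$ from $\Omega\times\Omega$ to an ordered group that is zero on equal arguments and positive otherwise. Put*

$$d(P,Y)=\min_{Z\in Mod(P)}d(Z,Y),\qquad d(\Psi,Y)=\sum_{P\in\Psi}d(P,Y).$$

*Then $\Delta^{d,H}$ is the operator* (1) *in which $\le_\Psi$ compares the values of $d(\Psi,\cdot)$.*

These preorders form an assignment. For (S3), note that both minima equal the least distance between a model of $P$ and a model of $P'$.

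A *weighting* $w$ gives each atom a positive element of an ordered group. With $w(D)=\sum_{p\in D}w(p)$, the *weighted Hamming distance* is $d_w(Y,Z)=w(Y\ominus Z)$. Lexicographic groups allow one atom to take strict priority over others.

The postulate of *opposition* reads as follows.

(Opp). For every term $T$, $Mod(\Delta(\emptyset,T+\overline T))=\Omega$.

For illustration, let $\mathcal A=\{p,q\}$ and $T=\{p\leftarrow,\ q\leftarrow\}$. The IC postulates allow an operator to conclude that one source is entirely right, as the drastic distance does. They also allow it to conclude that each source is half right, as the squared Hamming distance does. (Opp) says that neither conclusion is drawn.

We can now state the main result.

THEOREM 3. *A merging operator $\Delta$ on a full fragment satisfies* (IC0)–(IC8) *and* (Opp) *iff $\Delta=\Delta^{d_w,H}$ for a weighting $w$ and a selection $H$. The weighting is unique up to isomorphism of the ordered group that it generates.*

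The proof has three stages. We first show that a term acts like the profile of its units. We then find sources that penalise a subcube of $\Omega$ uniformly, and read the ordered group off the profiles built from them. Last, we use fairness to measure an arbitrary source against these profiles.

Familiar postulates now become conditions on the weights. Call an operator *neutral* if it commutes with all permutations of $\mathcal A$.

THEOREM 4. *Let $\Delta$ be as in Theorem 3.*

(1) *$\Delta$ satisfies* (Maj) *iff the weights can be taken to be real numbers.*

(2) *If $\Delta$ is neutral, then all weights are equal.*

*Moreover, in propositional logic over $\mathcal A$, an IC merging operator satisfies* (Opp)*, with terms read as conjunctions of literals, iff it minimises $d_w(\Psi,\cdot)$ for some weighting $w$. Parts* (1) *and* (2) *hold there as well.*

Thus the Hamming-sum operator of Lin and Mendelzon [1999] is the only neutral propositional IC operator satisfying (Opp).

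Relevance in the style of Parikh [1999] also follows. Suppose that $P_0$ and all sources split into parts over two disjoint subalphabets. Then $d_w(\Psi,\cdot)$ is a sum of two independent functions, so the classical models of the merging can be computed on each subalphabet separately.

### 4.3 Majority Operators

If (Opp) is replaced by (Maj), the distance is no longer fixed, but nearest models and summation are still forced. We obtain this by applying a theorem of Gilboa and Schmeidler [2003].

THEOREM 5. *Let $|\mathcal A|\ge2$. A merging operator on a full fragment satisfies* (IC0)–(IC8) *and* (Maj) *iff it equals $\Delta^{d,H}$ for a real-valued pseudo-distance $d$ and a selection $H$.*

The IC postulates alone do not force this form.

THEOREM 6. *For $|\mathcal A|=2$, there is an IC operator on GLPs that differs from $\Delta^{d,H}$ for every selection $H$ and every pseudo-distance $d$ into any ordered group.*

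### 4.4 Two Specific Operators

Theorem 3 leaves the selection free. We describe two natural choices.

Delgrande et al. [2009] observe that taking the closest SE models, in their sense, need not give a well-defined set. They therefore compute classical models and SE models in separate steps. One step suffices if an atom is charged once whenever two SE models treat it differently. Define

$$\delta_w((X,Y),(U,Z))=w\big((X\ominus U)\cup(Y\ominus Z)\big).$$

THEOREM 7. *For every weighting $w$, the pairs $S\in SE(P_0)$ that minimise*

$$\sum_{P\in\Psi}\ \min_{S'\in SE(P)}\delta_w(S,S')$$

*form a well-defined set. The resulting operator on GLPs satisfies* (IC0)–(IC8) *and* (Opp).

For example, with $P_0=\emptyset$, this operator merges $\{p\leftarrow,\ u\leftarrow\}$ and $\{\leftarrow p,\ v\leftarrow\}$ into $\{p;{\sim}p\leftarrow,\ u\leftarrow,\ v\leftarrow\}$. It merges $T$ and $\overline T$ into the choice rules on the atoms of $T$.

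Alternatively, one may ask that resolving a conflict always produces an answer set:

(Coh). If $(P_0,\Psi)$ is a conflict and $P_0$ is satisfiable, then $\Delta(P_0,\Psi)$ has an answer set.

Let $H_0$ be the selection with $H_0(P,Y)=\{Y\}$ for all $Y\notin Mod(P)$. It corresponds to the brave revision operators of Schwind and Inoue [2016].

THEOREM 8. *On a full fragment containing the choice rules, the operators satisfying* (IC0)–(IC8), (Opp)*, and* (Coh) *are exactly the $\Delta^{d_w,H_0}$, where $w$ is any weighting. Exactly one of them is neutral. On a conflict, the answer sets of the result are the models of $P_0$ that minimise $d_w(\Psi,\cdot)$.*

### 4.5 The Size of Merged Programs

Since Theorem 3 lists all operators, it yields lower bounds that no choice of operator can avoid.

THEOREM 9. *Let $|\mathcal A|=2m+1$ with $m\ge1$, and let $\Delta$ satisfy* (IC0)–(IC8) *and* (Opp) *on a full fragment. There are a fact $P_0$ and a profile $\Psi$ of $4m(2m-1)$ sources, each a single constraint with at most three literals, such that every program over $\mathcal A$ with the classical models of $\Delta(P_0,\Psi)$ has at least $\binom{2m}{m+1}$ rules.*

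The bound is of order $2^{|\mathcal A|}/\sqrt{|\mathcal A|}$ and needs no complexity-theoretic assumption.

## 5. DISCUSSION

We have determined which fragments admit an IC merging operator. Once a fragment contains the normal programs, it must have choice rules. The departure from normal programs observed by Delgrande et al. [2009] is thus shared by every operator that meets all the postulates.

For full fragments, we have also shown that the distance need not be chosen by analogy. The behaviour of an IC operator on pairs of opposite terms is enough to force a sum of weighted Hamming distances.

The results concern propositional programs over a fixed alphabet. With auxiliary atoms, normal programs can simulate choice rules, and Theorems 1 and 9 do not rule out such encodings. The postulates also treat strongly equivalent programs alike, so the limitations identified by Slota and Leite [2014] are not addressed. We leave open the classification of operators on fragments that are not full, and the search for postulates that single out the selection behind Theorem 7.

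## A. APPENDIX

### A.1 Proof of Theorem 1

*Only-if direction.* Suppose that the fragment $\mathcal C$ contains $\leftarrow{\sim}p$ and has an IC operator $\Delta$. Put

$$O=\{\leftarrow q\mid q\ne p\},\quad P_1=O\cup\{p\leftarrow\},\quad P_2=O\cup\{\leftarrow p\},\quad Q=O\cup\{\leftarrow{\sim}p\},$$

and let $R=\Delta(O,P_1+P_2)$. By (IC0), (IC1), and (IC4), $Mod(R)=\{\emptyset,\{p\}\}$.

By (IC2), $\Delta(Q,P_1)\equiv_sP_1$. By (IC0) and (IC1), $\{p\}$ is a model of $\Delta(Q,P_2)$. So (IC6) gives $\Delta(Q,P_1+P_2)\models_sP_1$, and (IC7) gives $R\cup\{\leftarrow{\sim}p\}\models_sP_1$. Therefore $(\emptyset,\{p\})\notin SE(R)$, and $R\equiv_sO\cup\{p;{\sim}p\leftarrow\}$. Substituting $\bot$ for the other atoms shows that $\mathcal C$ contains the choice rule on $p$. Renaming gives the others.

*If direction.* For each unordered pair $Y\ne Z$, choose a real number $d(Y,Z)$ strictly between $3^k$ and $1.1\cdot3^k$, where $k=|Y\ominus Z|$. Choose these numbers linearly independent over $\mathbb Q$. Let $M(P_0,\Psi)$ be the set of models of $P_0$ that minimise $d(\Psi,\cdot)$.

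For $M\subseteq\Omega$, let $R_M$ be the strongest program in $\mathcal C$ whose classical models include $M$. It exists because $\mathcal C$ is closed under union and finite up to strong equivalence. Note that $R_\emptyset$ is unsatisfiable and $R_{\{Y\}}\equiv_s[Y]$. Define $\Delta(P_0,\Psi)$ to be $R_{M(P_0,\Psi)}$ on a conflict, and $P_0\cup\bigcup\Psi$ otherwise.

*Claim 1. On a conflict, $M=M(P_0,\Psi)$ has at most two elements, and $Mod(R_M)=M$.*

Only the case $|M|\ge2$ needs proof. Let $Y,Z\in M$ be distinct. The value $d(\Psi,Y)$ is a nonempty sum of numbers $d(Y,W)$ with $W\ne Y$, and similarly for $Z$. By linear independence, both values equal $t\cdot d(Y,Z)$ for an integer $t\ge1$. This excludes a third element of $M$. It also shows that $t$ sources have the model $Z$ but not $Y$, that $t$ sources have $Y$ but not $Z$, and that all others have both.

Suppose that $R_M$ has a further model $W$. Then $W$ satisfies every program in $\mathcal C$ that both $Y$ and $Z$ satisfy. This includes $P_0$, the sources with both models, and the units on which $Y$ and $Z$ agree. Hence $|Y\ominus W|$ and $|Z\ominus W|$ are smaller than $|Y\ominus Z|$, and

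$$d(\Psi,W)\le t\,\big(d(Y,W)+d(Z,W)\big)<t\cdot d(Y,Z).$$

This contradicts the minimality of $Y$.

*Claim 2. For such an $M$ and any $Q\in\mathcal C$, $R_M\cup Q\equiv_sR_{M\cap Mod(Q)}$.*

This is clear if $M\cap Mod(Q)$ is $M$ or empty. Otherwise $R_M\cup Q$ has a single classical model $Y$, and we must exclude SE models $(X,Y)$ with $X\subset Y$. If $\mathcal C$ contains the choice rules, then $R_M$ entails them, and we are done. If not, suppose that such a pair exists. In $R_M\cup Q$, substitute $\top$ for the atoms of $X$, an atom $p$ for those of $Y\setminus X$, and $\bot$ for the rest. The result is strongly equivalent to $\leftarrow{\sim}p$, contrary to the assumption on $\mathcal C$.

We now check the postulates. By Claim 1, $Mod(\Delta(P_0,\Psi))=M(P_0,\Psi)$ for all inputs, and (IC0)–(IC3) follow from the definition. (IC4) holds because $d(P_1+P_2,\cdot)$ has the same minimum on $Mod(P_1)$ as on $Mod(P_2)$.

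For (IC5) and (IC6), we may assume that $M(P_0,\Psi)\cap M(P_0,\Phi)$ is nonempty. It then equals $M(P_0,\Psi+\Phi)$. If neither input is a conflict, both sides are $P_0\cup\bigcup\Psi\cup\bigcup\Phi$. Otherwise $(P_0,\Psi+\Phi)$ is a conflict too, and Claim 2 applies.

For (IC7) and (IC8), we may assume that $M(P_0,\Psi)\cap Mod(Q)$ is nonempty. It then equals $M(P_0\cup Q,\Psi)$. The minimum value is unchanged, so both inputs are conflicts or neither is. Claim 2 covers the first case, and the second is immediate.

Finally, $M(P_0,\Psi+k\Phi)\subseteq M(P_0,\Phi)$ for large $k$. If $(P_0,\Psi+k\Phi)$ is a conflict, (Maj) follows from the definition of $R_M$. Otherwise it follows from (IC2). □

### A.2 Proof of Theorem 2

*Only-if direction.* For nonempty $K\subseteq\Omega$, let $c(K)=Mod(\Delta(C_K,\Psi))$. This is a nonempty subset of $K$. By (IC3), (IC7), and (IC8), $c(L)=c(K)\cap L$ whenever $L\subseteq K$ meets $c(K)$.

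Partition $\Omega$ into layers $\Omega_1=c(\Omega)$, $\Omega_2=c(\Omega\setminus\Omega_1)$, and so on, and let $\le_\Psi$ compare the indices of layers. Considering the first layer that meets $K$ gives $c(K)=\min(K,\le_\Psi)$. With $P_0=C_{\{Y,Z\}}$, (IC2) gives (S1), and (IC5) and (IC6) give (S2). With $P_0=C_{Mod(P)\cup Mod(P')}$, (IC4) gives (S3).

Define $H(P,Y)=\{X\mid(X,Y)\in SE(\Delta(C_{\{Y\}},P))\}$. By (IC0)–(IC3), this is a selection. Let $P_0$ be satisfiable, $K=Mod(P_0)$, and $Y\in c(K)$. By (IC7) and (IC8),

$$\Delta(P_0,\Psi)\equiv_s\Delta(C_K,\Psi)\cup P_0\qquad\text{and}\qquad\Delta(C_K,\Psi)\cup C_{\{Y\}}\equiv_s\Delta(C_{\{Y\}},\Psi).$$

All programs $\Delta(C_{\{Y\}},P)$ have the model $Y$. So (IC5) and (IC6) give $\Delta(C_{\{Y\}},\Psi)\equiv_s\bigcup_{P\in\Psi}\Delta(C_{\{Y\}},P)$. Together these yield (1). For unsatisfiable $P_0$, (1) follows from (IC0).

Uniqueness follows by evaluating (1) at $C_{\{Y,Z\}}$ and $C_{\{Y\}}$.

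*If direction.* Since $Y\in H(P,Y)$, the classical models of the result are $\min(Mod(P_0),\le_\Psi)$. Then (IC0), (IC1), and (IC3) are clear, and (IC4) follows from (S3). If the input is not a conflict, (S1) and (S2) show that the minimal models are those of $P_0\cup\bigcup\Psi$. Definition 4 then gives (IC2).

If the minimal sets for $\Psi$ and $\Phi$ meet, then by (S2) their intersection is the minimal set for $\Psi+\Phi$. If the minimal set for $P_0$ meets $Mod(Q)$, then that intersection is the minimal set for $P_0\cup Q$. Substituting in (1) gives (IC5)–(IC8). □

### A.3 Proof of Theorem 3

The sum $d_w(T,Y)+d_w(\overline T,Y)$ is the total weight of the atoms of $T$, whatever $Y$ is. So $\Delta^{d_w,H}$ satisfies (Opp), and it is an IC operator by Theorem 2.

For the converse, take the assignment given by Theorem 2. We must find a weighting $w$ such that each $\le_\Psi$ compares the values of $d_w(\Psi,\cdot)$. Sources are taken up to strong equivalence.

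*Formal sums.* We admit the empty profile, which ties everything. A profile is *flat on* $K$ if it ties all members of $K$, and *flat* if it is flat on $\Omega$. By (Opp), each $T+\overline T$ is flat. We often use the following consequence of (S2):

> If $F$ ties $Y$ and $Z$, then $E+F$ and $E$ compare $Y$ and $Z$ in the same way.

A source $P$ is *invertible* if $P+P^-$ is flat for some profile $P^-$, which we then fix. All terms are invertible. A *formal sum* is an integer combination of sources in which only invertible sources have negative coefficients. Its preorder is that of the profile obtained by replacing each $-P$ with $P^-$.

Cancelling $P$ against $-P$ removes a flat profile. So (S2) holds for formal sums. In particular, if $E$ involves only invertible sources, then $-E$ has the reverse preorder of $E$. For two such sums we write $E\approx F$ if $E-F$ is flat. In that case $E$ can be replaced by $F$ in any formal sum without changing the preorder.

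A model of $P$ is *nearest to $Y$* if it is $\le_{[Y]}$-least in $Mod(P)$.

LEMMA 1. *If $Z\in Mod(P)$, then $Y\le_{P+[Y]}Z$, with a tie iff $Z$ is nearest to $Y$.*

PROOF. On $Mod(P)$, the source $P$ is flat, so $P+[Y]$ and $[Y]$ give the same preorder there. Now apply (S3). □

LEMMA 2. *Every term $T$ satisfies $T\approx\sum_{\ell\in T}\ell$.*

PROOF. We use induction on $k=|T|$. The cases $k\le1$ are trivial, so let $k\ge2$. For each term $T$ of size $k$, put $D_T=T-\sum_{\ell\in T}\ell$. Then $D_T+D_{\overline T}$ is flat. If $\ell\in T$ and $U=T\setminus\{\ell\}$, the induction hypothesis gives $T-U\approx D_T+\ell$. We first show:

$(*)$ For $Z\in Mod(T)$ and any $Y$, we have $Z\le_{T-U}Y$. There is a tie if some model of $U$ nearest to $Y$ satisfies $\ell$.

Since $T-U$ is flat on $Mod(T)$, we may take $Z$ to be a model of $T$ nearest to $Y$. Then $T+[Y]$ ties $Y$ and $Z$. So $T-U=(T+[Y])-(U+[Y])$ compares them in the opposite way to $U+[Y]$, and Lemma 1 gives the inequality. Under the additional hypothesis, $Z$ is also nearest among the models of $U$, and Lemma 1 gives the tie.

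Next, we show that every $Z\in Mod(T)$ is $\le_{D_T}$-least in $\Omega$. If $Y\notin Mod(\overline T)$, then $Y$ satisfies some $\ell\in T$. This unit ties $Y$ and $Z$, so $(*)$ gives $Z\le_{D_T}Y$. Now let $Y\in Mod(\overline T)$. As $k\ge2$, some $W$ satisfies neither $T$ nor $\overline T$. The previous case, applied to $\overline T$, gives $Y\le_{D_{\overline T}}W$. Hence $Z\le_{D_T}W\le_{D_T}Y$. This argument applies to every term of size $k$.

Finally, let $Y$ satisfy some $\ell\in T$. Put $U=T\setminus\{\ell\}$ and $T'=U\cup\{\bar\ell\}$, and take $Z'\in Mod(T')$. We have $Z'\le_{D_{T'}}Y$ and $Z'<_{\bar\ell}Y$, so $Z'<_{T'-U}Y$. By $(*)$ for $T'$, no model of $U$ nearest to $Y$ satisfies $\bar\ell$. These models therefore satisfy $\ell$. By $(*)$ for $T$, the sum $T-U$ ties $Y$ with the models of $T$, and hence so does $D_T$.

Thus $D_T$ is flat on $\Omega\setminus Mod(\overline T)$. Likewise $D_{\overline T}$, and therefore $D_T$, is flat on $\Omega\setminus Mod(T)$. These two sets cover $\Omega$ and both contain $W$. So $D_T$ is flat. □

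A unit $\ell$ is flat on $Mod(\ell)$. It is also flat on $Mod(\bar\ell)$, because $\bar\ell$ and $\ell+\bar\ell$ are. Lemma 2 therefore has two consequences.

(U1). In comparing $Z$ and $Z'$, the source $[Y]$ may be replaced by the sum of its units on the atoms of $Z\ominus Z'$.

(U2). If $Y\ominus Z\subseteq Y\ominus Z'$, then $Z\le_{[Y]}Z'$.

Write $Y^p=Y\ominus\{p\}$.

LEMMA 3. *The total preorder on atoms defined by $p\preceq q$ iff $Y^p\le_{[Y]}Y^q$ does not depend on $Y$.*

PROOF. Let $p\ne q$. Units on $p$ and $q$ tie any two interpretations that agree on these atoms. So by (U1), the comparison of $p$ and $q$ depends only on the values that $Y$ gives to them. It thus suffices to consider the square

$$a=Y,\qquad b=Y^p,\qquad c=(Y^p)^q,\qquad e=Y^q.$$

By Lemma 2, $[a]+[c]$ and $[b]+[e]$ are flat on the square. Hence opposite corners agree on the comparison of $p$ and $q$. By symmetry, it remains to show that $p\prec q$ at $a$ implies $p\prec q$ at $b$. Suppose not. Then

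$$b<_{[a]}e,\qquad c\le_{[b]}a,\qquad e<_{[c]}b,\qquad a\le_{[e]}c.\tag{2}$$

Consider any sources $P$ and $P'$, a model $V$ of $P'$, and a model $Z$ of $P$ nearest to $V$. Both $[V]+[Z]$ and $P+[V]$ tie $V$ and $Z$. So $P+P'$ compares them as $P+P'+[V]+[Z]$ does, and hence as $P'+[Z]$ does. By Lemma 1, $Z\le_{P+P'}V$, strictly unless $V$ is a model of $P'$ nearest to $Z$.

Apply this to the sources $C_{\{a,c\}}$ and $C_{\{b,e\}}$, in both roles. By (2), their sum satisfies $a\le e\le c<b\le a$, a contradiction. □

*Blocks.* Enumerate the atoms as $p_1\preceq\dots\preceq p_n$. A *$j$-block* is an equivalence class of interpretations under agreement on $p_j,\dots,p_n$. Let $B_j(Y)$ be the $j$-block containing $Y$. The two $n$-blocks are the *halves*, and a pair of interpretations is *crossing* if it meets both halves. For a block $B$, let $N_B=C_{\Omega\setminus B}$.

LEMMA 4. *Each $N_B$ is invertible and is flat on $B$. For a unit $\ell$ on $p_j$, we have $\ell\approx\sum N_B$, where $B$ ranges over the $j$-blocks that violate $\ell$. Consequently, the sum of $N_B$ over all $j$-blocks is flat.*

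PROOF. Let $B$ be a $j$-block that violates $\ell$, and let $Y\in B$. Every interpretation outside $B$ differs from $Y$ on some $p_i$ with $i\ge j$. By Lemma 3 and (U2), $Y^{p_j}$ is a model of $N_B$ nearest to $Y$. By Lemma 1 and (U1), $N_B+\bar\ell$ ties $Y$ with $Y^{p_j}$.

The interpretations $Y^{p_j}$ for $Y\in B$ are tied by both $N_B$ and $\bar\ell$. So $N_B+\bar\ell$ is flat on $B$, and hence so is $N_B$.

Now consider $\bar\ell+\sum N_B$, summed as in the statement. It is flat on $Mod(\ell)$. It also ties each $Y\notin Mod(\ell)$ with $Y^{p_j}$, since both are models of every summand $N_B$ with $B\ne B_j(Y)$. So it is flat. The remaining claims follow, as $\ell+\bar\ell$ is flat. □

A *block sum* is a formal sum $h=\sum_Bm_BN_B$ with $m_B\in\mathbb Z$.

LEMMA 5. *There is a weighting $w$ such that every block sum $h$ orders $\Omega$ by the values of*

$$\varphi_h(Y)=\sum_{j=1}^n m_{B_j(Y)}\,w(p_j).$$

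PROOF. Let $v_h(Y)\in\mathbb Z^n$ have $j$-th entry $m_{B_j(Y)}$. We first show that $h$ ties $Y$ and $Z$ if $v_h(Y)=v_h(Z)$. Fix $j$. If $B_j(Y)=B_j(Z)$, then $N_B$ ties $Y$ and $Z$ for every $j$-block $B$. Otherwise this holds for all $j$-blocks except these two. Since the sum over all $j$-blocks is flat, $N_{B_j(Y)}+N_{B_j(Z)}$ ties $Y$ and $Z$ as well, and these two sources have the same coefficient in $h$. This proves the claim.

By subtraction, the way $h$ compares $Y$ and $Z$ depends only on $v_h(Y)-v_h(Z)$. For a crossing pair, define

$$\Pi(Y,Z)=\{v_h(Y)-v_h(Z)\mid Z\le_hY\}.$$

Every vector in $\mathbb Z^n$ is $v_h(Y)$ for some $h$ that uses only blocks containing $Y$. On the other half, such an $h$ is flat and $v_h$ vanishes. So $\Pi(Y,Z)$ does not depend on $Z$. Replacing $h$ by $-h$ gives $\Pi(Y,Z)=\Pi(Z,Y)$. Hence all crossing pairs have the same set $\Pi$.

By (S2), $\Pi$ is closed under addition, and it contains $v$ or $-v$ for each $v$. Thus $\Gamma=\mathbb Z^n/(\Pi\cap-\Pi)$ is an ordered group whose nonnegative elements are the classes of $\Pi$. Let $w(p_j)$ be the class of the $j$-th unit vector. It is positive by (S1) for $N_{B_j(Y)}$. By construction, the lemma holds on crossing pairs.

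Now let $Y$ and $Z$ lie in the same half, and take $W$ in the other. Choose a block sum $g$, using only blocks containing $W$, such that $\varphi_{h+g}(W)=\varphi_h(Y)$. Then $h+g$ ties $Y$ with $W$, and it compares $W$ with $Z$ as $\varphi_h(Y)$ compares with $\varphi_h(Z)$. Since $g$ ties $Y$ and $Z$, the lemma follows. □

By Lemmas 2 and 4, $[Y]\approx h_Y$ for a block sum $h_Y$ with $\varphi_{h_Y}=d_w(Y,\cdot)$. So "nearest" means nearest with respect to $d_w$, and $w(p_1)\le\dots\le w(p_n)$. For a $j$-block $B$, it follows that $d_w(N_B,\cdot)$ is $w(p_j)$ on $B$ and $0$ elsewhere.

Extend $d_w(E,Y)$ linearly to formal sums $E$, and call it the *cost* of $Y$ under $E$. Lemma 5 now says that block sums order $\Omega$ by cost. It remains to extend this to all sources.

*Exactness.* Call $E$ *exact* on $\{Y,Z\}$ if, for some block sum $h$, the sum $E+h$ ties $Y$ and $Z$ and gives them equal cost. We need three properties.

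(E1). If $E$ is exact on a pair, then $E+g$ compares the pair by cost, for every block sum $g$.

(E2). If $F$ is exact on a pair, then $E$ is exact on it iff $E+F$ is.

(E3). Suppose that $E$ is exact on the consecutive pairs of $Y_0,\dots,Y_r$, and that for some block sum $h$ all $Y_i$ have the same cost under $E+h$. Then $E$ is exact on $\{Y_0,Y_r\}$.

For (E1), write $E+g=(E+h)+(g-h)$ and use Lemma 5. For (E2), add or subtract the witnessing block sums. (E3) follows from (E1) and transitivity.

LEMMA 6. *Every source $P$ is exact on every crossing pair $\{Y,Z\}$.*

PROOF. Let $f=d_w(P,\cdot)$, and let $Y^*$ and $Z^*$ be models of $P$ nearest to $Y$ and $Z$, respectively. The source $P$ is exact on any two of its models, with $h=0$. By Lemma 1, it is exact on $\{Y,Y^*\}$, with $h=h_Y$. Put

$$g_Y=\sum_{p_j\in Y\ominus Y^*}N_{B_j(Y)}.$$

This block sum has cost $f(Y)$ at $Y$. It has cost $0$ at $Y^*$ and on the half not containing $Y$. Define $g_Z$ in the same way.

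*Case 1: one of $Y$ and $Z$ is a model of $P$.* Say $Z$ is. Apply (E3) to $Y,Y^*,Z$ with $h=-g_Y$. This case is now available for all sources.

*Case 2: $Y^*$ lies in the half of $Y$, or $Z^*$ in the half of $Z$.* Assume the former. By Case 1, $P$ is exact on $\{Y^*,Z\}$. Apply (E3) to $Y,Y^*,Z$ with $h=-g_Y-g_Z$.

*Case 3: $Y$ and $Z^*$ lie in one half, and $Z$ and $Y^*$ in the other.* Let

$$F=\sum_{p\in Y\ominus Y^*}C_{\{Y,\,Z,\,Y^*,\,(Z^*)^p\}}\ +\sum_{p\in Z\ominus Z^*}C_{\{Y,\,Z,\,Z^*,\,(Y^*)^p\}}.$$

The pairs $\{Y,Y^*\}$, $\{Y^*,Z^*\}$, $\{Z^*,Z\}$, and $\{Y,Z\}$ are crossing, and each contains a model of every summand of $F$. By Case 1 and (E2), $F$ is exact on all four pairs, and $P+F$ is exact on the first three.

A summand of the first kind has cost $0$ at $Y$, $Z$, and $Y^*$. Its cost at $Z^*$ is exactly $w(p)$. Indeed, $d_w(Z^*,Y)\ge f(Y)\ge w(p)$, while $Z$ and $Y^*$ differ from $Z^*$ on $p_n$, which has the largest weight. The summands of the second kind are symmetric.

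So $P+F$ has cost $f(Y)$ at $Y$ and $Z^*$, and cost $f(Z)$ at $Z$ and $Y^*$. The sum of $N_B$ over the $j$-blocks within one half has cost $w(p_j)$ on that half and $0$ on the other. Hence some block sum $h$ has cost $-f(Y)$ on the half of $Y$ and $-f(Z)$ on the half of $Z$. By (E3) applied to $Y,Y^*,Z^*,Z$, the sum $P+F$ is exact on $\{Y,Z\}$. By (E2), so is $P$. □

We now finish the proof of the theorem. By Lemma 6 and (E2), every profile $\Psi$ is exact on all crossing pairs. By (E1), $\Psi+g$ compares these pairs by cost, for every block sum $g$.

If $Y$ and $Z$ lie in the same half, take $W$ in the other. Choose $g$, using only blocks containing $W$, such that $W$ and $Y$ have the same cost under $\Psi+g$. As in Lemma 5, it follows that $\Psi$ compares $Y$ and $Z$ by cost. Hence $\Delta=\Delta^{d_w,H}$.

For uniqueness, suppose that $w'$ gives the same operator, and so the same assignment. Then $w'$ orders the atoms as $\preceq$ does. Flat profiles have constant $d_{w'}$-cost, so formal sums also order $\Omega$ by $d_{w'}$-cost. Applying this to block sums on a crossing pair shows that $\sum_jv_jw'(p_j)\ge0$ iff $v\in\Pi$. So $w(p)\mapsto w'(p)$ extends to an isomorphism of the generated ordered groups. □

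### A.4 Proof of Theorem 4

(1) Applied to $P_0=C_{\{Y,Z\}}$, (Maj) gives:

(Ar). If $Y<_\Phi Z$, then for every $\Psi$ there is a $k\ge1$ with $Y<_{\Psi+k\Phi}Z$.

This carries over to formal sums. Let $\gamma,\gamma'\in\Gamma$ be positive, and fix a crossing pair. There are block sums under which the cost of $Z$ minus that of $Y$ is $\gamma$ and $-\gamma'$, respectively. So (Ar) gives $k\gamma>\gamma'$ for some $k$. Thus $\Gamma$ is Archimedean, and by Hölder's theorem every Archimedean ordered group embeds in $\mathbb R$.

Conversely, let $d$ be any real pseudo-distance. Since $\Omega$ is finite, for large $k$ the minimisers of $d(\Psi+k\Phi,\cdot)$ on $Mod(P_0)$ also minimise $d(\Phi,\cdot)$ there. Then (1) gives (Maj) for $\Delta^{d,H}$.

(2) The input $(C_{\{\{p\},\{q\}\}},[\emptyset])$ is unchanged by exchanging $p$ and $q$. So both $\{p\}$ and $\{q\}$ are models of the result, and $w(p)=w(q)$.

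In propositional logic, let $C_K$ be any formula with model set $K$. The arguments of A.2 for classical models show that the IC operators are those given by assignments. Section A.3 uses only (S1)–(S3), the flatness of $T+\overline T$, and the sources $C_K$. It therefore applies unchanged, as do the two arguments above. □

### A.5 Proof of Theorem 5

The if direction follows from Theorem 2 and A.4. For the converse we use the following theorem of Gilboa and Schmeidler [2003], stated in our notation.

> Let $|\Omega|\ge4$, and let each finite multiset $\Psi$ over a set of sources have a total preorder $\le_\Psi$ on $\Omega$. Assume (S2) and (Ar). Assume also that for any distinct $Y_1,\dots,Y_4$, some $\Psi$ satisfies $Y_1<_\Psi Y_2<_\Psi Y_3<_\Psi Y_4$. Then there are real numbers $u(P,Y)$ such that every $\le_\Psi$ compares the values of $\sum_{P\in\Psi}u(P,\cdot)$.

Take the assignment from Theorem 2, with the empty profile tying everything. We saw that (Maj) gives (Ar). For the last hypothesis, let $N_i=C_{\Omega\setminus\{Y_i\}}$. The source $N_2$ puts $Y_1$ below $Y_2$. By (Ar), adding enough copies of $N_3$ puts $Y_2$ below $Y_3$, and then adding enough copies of $N_4$ puts $Y_3$ below $Y_4$. Each $N_i$ is flat on the earlier interpretations, so the earlier comparisons are preserved.

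By (S1), we may shift each $u(P,\cdot)$ so that it vanishes on $Mod(P)$ and is positive elsewhere. Put $d(Y,Z)=u([Y],Z)$. Applying (S3) to $P$ and $[Y]$ gives

$$u(P,Y)=\min_{Z\in Mod(P)}d(Y,Z).$$

Taking $P=[Z]$ shows that $d$ is symmetric. Hence $d$ is a pseudo-distance, and the operator is $\Delta^{d,H}$. □

### A.6 Proof of Theorem 6

Name the interpretations $a,b,c,e$. Choose reals $\alpha,\beta>3$ and $0<\gamma,\eta<2$ such that $1,\alpha,\beta,\gamma,\eta$ are linearly independent over $\mathbb Q$. Let

$$d(a,b)=3,\quad d(c,e)=2,\quad d(a,c)=\alpha,\quad d(b,e)=\beta,\quad d(a,e)=\gamma,\quad d(b,c)=\eta.$$

Order $\Omega$ by the cost $d(\Psi,\cdot)$, with one exception: if $a$ and $c$ have the same cost, and the coefficient of $1$ in this cost is nonzero, put $a$ strictly below $c$.

To see that this is a total preorder, we show that no third interpretation shares such a cost. Suppose that $e$ does. Then the common cost is rational, so every source is at rational distance from $a$ and from $e$. A source at distance $3$ from $a$ or $2$ from $e$ has model set $\{b\}$, $\{c\}$, or $\{b,c\}$. The first two sets are excluded, since $d(b,e)$ and $d(a,c)$ are irrational. The costs of $a$ and $e$ are therefore $3k$ and $2k$ for some $k$. This forces $k=0$, a contradiction. If $b$ shares the cost, argue in the same way with $b$, $c$, and the model set $\{a,e\}$.

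(S2) holds because $a$ and $c$ are compared lexicographically by two additive quantities. In an exceptional case, the coefficient of $1$ is a positive multiple of $6$, and each source contributes at most $2$ to it at $c$. So profiles with at most two sources are unaffected, and (S1) and (S3) hold. Theorem 2 gives an IC operator on GLPs.

Suppose that a pseudo-distance $d'$ gives the same assignment. Then $d'$ and $d$ agree on nearest models. The profile $2C_{\{b,c\}}+3C_{\{a,e\}}$ puts $a$ strictly below $c$, so $2d'(a,b)<3d'(c,e)$. The profile $3C_{\{b,c\}}+2C_{\{a,e\}}$ ties $b$ and $e$, so $2d'(a,b)=3d'(c,e)$. This is a contradiction. □

### A.7 Proof of Theorem 7

We have $\delta_w((X,Y),(U,Z))\ge d_w(Y,Z)$, with equality iff $X$ and $U$ agree on $Y\cap Z$. Let $H(P,Y)$ consist of those $X\subseteq Y$ for which equality holds for some $(U,Z)\in SE(P)$ with $d_w(Y,Z)=d_w(P,Y)$.

Taking $U=Z$ shows that $Y\in H(P,Y)$. If $Y\in Mod(P)$, then $Z=Y$ and $U=X$ are forced. So $H$ is a selection.

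The sum in the theorem, evaluated at $(X,Y)$, is at least $d_w(\Psi,Y)$. Equality holds iff $X\in H(P,Y)$ for all $P\in\Psi$, and in particular for $X=Y$. Hence the minimisers are the SE models of $\Delta^{d_w,H}(P_0,\Psi)$, and Theorem 3 applies. □

### A.8 Proof of Theorem 8

An operator satisfying the postulates is $\Delta^{d_w,H}$ for some $w$ and $H$, by Theorem 3. If $Y\notin Mod(P)$, then $(C_{\{Y\}},P)$ is a conflict, and its result has an answer set iff $H(P,Y)=\{Y\}$. So (Coh) forces $H=H_0$.

Conversely, consider $\Delta^{d_w,H_0}$ on a conflict. Every model of $P_0$ violates some source. So the SE models of the result are the pairs $(Y,Y)$ with $Y$ in the set $M$ of minimisers. The result is thus strongly equivalent to $C_M$ together with all choice rules. It lies in the fragment, and its answer sets are the members of $M$. On other inputs, the result is a union of programs in the fragment.

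By Theorem 4, neutrality forces equal weights. Equal weights give a single operator, which is neutral. □

### A.9 Proof of Theorem 9

By Theorem 3, $\Delta=\Delta^{d_w,H}$. Let $x$ be an atom of least weight, let $y_1,\dots,y_{2m}$ be the other atoms, and let $P_0=\{x\leftarrow\}$. The profile $\Psi$ consists of

- two copies of $\{\leftarrow x,y_i,y_j\}$ for each $i<j$, and
- $2m-1$ copies of $\{\leftarrow x,{\sim}y_i\}$ for each $i$.

A violated source is at distance exactly $w(x)$, since removing $x$ satisfies it and no atom has smaller weight. So a model of $P_0$ that contains $s$ of the $y_i$ has cost

$$\big(s(s-1)+(2m-1)(2m-s)\big)\,w(x)=\big((s-m)^2+3m^2-2m\big)\,w(x).$$

The classical models of the result are therefore the sets $\{x\}\cup S$, where $S\subseteq\{y_1,\dots,y_{2m}\}$ and $|S|=m$.

Let $R$ be a program with these models, read as a set of clauses. For each $S$ of size $m+1$, some clause of $R$ is false in $\{x\}\cup S$. Removing any $y\in S$ gives a model, so this clause contains $\neg y$. It contains no $\neg y_i$ with $y_i\notin S$. Hence the clause determines $S$, and $R$ has at least $\binom{2m}{m+1}$ rules. □
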